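# Optimal Rates for Data-Driven Black-Box Optimization with Reward-Directed Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional diffusion model becomes an offline optimizer when it is trained on designs labeled by a learned reward and then conditioned on a target value $a$. For linear rewards and Gaussian data on a $d$-dimensional subspace of $\mathbb R^D$, Li et al. (2024) bound the resulting sub-optimality by an off-policy bandit term in the $n_2$ labels, plus a diffusion term of order $(D^2d/n_1)^{1/6}$ in the $n_1$ unlabeled designs. The diffusion term is multiplied by a distribution-shift coefficient. We determine the optimal rates for this problem. For the same algorithm with retuned parameters, we reduce the diffusion term to $|a|/n_1$, with no ambient dimension and no shift coefficient. We then calibrate the reward model so that $O(d)$ unlabeled designs suffice. The average generated reward is then within $O(|a|/\sqrt{n_2})$ of the target under real-valued labels with a known, constant noise level. Under pairwise preferences it is within $O(|a|(1/\sqrt{n_2}+\sqrt d/n_2))$. We prove matching minimax lower bounds for the distance to the target in both cases.

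## 1 Introduction

Generative models are increasingly used to propose designs when the objective is known only through a fixed dataset. Typically, unlabeled designs are plentiful, labels are scarce, and feasible designs occupy a low-dimensional set. Yuan et al. (2023) and Li et al. (2024) address this setting with reward-conditioned generation via diffusion models (RCGDM). The method fits a reward, uses it to pseudo-label the unlabeled designs, and trains a diffusion model conditioned on the pseudo-label.

Their main theorem concerns linear rewards and Gaussian latent variables. Suppressing logarithms, the noise level and the conditioning of the latent covariance, it states that the average generated reward falls short of a target $a>0$ by at most

$$
\sqrt{\frac{(a^2+d)\,d}{n_2}}\;+\;\mathtt{DistroShift}(a)\cdot a\Big(\frac{D^2d}{n_1}\Big)^{1/6}\;+\;\text{off-support penalty}. \tag{1}
$$

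They bound the shift coefficient by $O(a\vee d)$ when the latent covariance is known. Li et al. give a bound of the same form for preference labels. Neither work proves a lower bound, which leaves two questions open.

> *Which terms in (1) are real costs of generating with a diffusion model?*
>
> *How accurately can any method meet a target reward, and does the answer depend on the type of label?*

**Our Approach.** The proof of (1) passes from score error to total variation distance, and from there to reward. We instead solve the score matching problem and the discretized sampler explicitly. Up to early stopping, the average reward depends on a single vector of regression coefficients. We then choose pseudo-labels that make this vector a quantity whose true reward can be estimated accurately.

**Contributions.**

1. Score matching recovers the subspace exactly once the unlabeled data span it. The off-support error does not grow with $a$, and the early-stopping time can be reduced at no statistical cost (Theorem 1).
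2. RCGDM with its original ridge estimator and noiseless pseudo-labels has error $O(|a|(n_2^{-1/2}+d/n_2+1/n_1))$ (Theorem 2).
3. Calibrated pseudo-labels remove $n_1$ from the rate. Under real-valued rewards they also remove $d$ and the Gaussian design assumption (Theorem 3). Under preferences they give $O(|a|(n_2^{-1/2}+\sqrt d/n_2))$ (Theorem 4).
4. Both calibrated rates are minimax optimal up to universal constants, including the dependence on the noise level (Theorem 5). Preferences are therefore strictly harder than real-valued labels with known noise level when $n_2\ll d$.

These results concern the parametric theorems of Li et al. We do not address their nonparametric extension.

## 2 Related Work

### 2.1 Guided Diffusion Models

The closest works are Yuan et al. (2023) and Li et al. (2024), whose model, architecture and sampler we use. Later sub-optimality bounds allow nonlinear rewards but still go through distribution estimation. The bound of Fu et al. (2024) has a nonparametric rate and a shift coefficient. Zheng et al. (2026) use Gaussian-process pseudo-labels and obtain a diffusion term of order $t_0^{-2}n_1^{-1/2}$ times a covering factor, where $t_0$ is the early-stopping time. Guo et al. (2024) and Hu et al. (2026) query gradients or new labels, which the offline setting does not allow.

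### 2.2 Theory of Diffusion Models

The encoder-decoder score class comes from Chen et al. (2023). Guo et al. (2024) use the fact that training a linear score amounts to fitting a Gaussian. Wang et al. (2024) relate training on low-rank Gaussian data to principal component analysis and deduce subspace recovery. Pierret and Galerne (2024) and Hurault et al. (2025) analyze Gaussian samplers in closed form. Theorem 1 is a conditional version of these calculations, and we use it as a tool for the reward guarantees.

### 2.3 Black-Box Optimization

A design selected by a fitted model tends to be overvalued by that model. This is the optimizer's curse (Smith and Winkler, 2006), and Gupta et al. (2021) develop corrections for it. Our correction for real-valued labels is the classical degrees-of-freedom adjustment (Stein, 1981).

For preferences we use a moment estimator of signal strength, following Dicker (2014) and Kong and Valiant (2018). The rate $n^{-1/2}+\sqrt d/n$ is familiar from that literature; see also Verzelen and Gassiat (2018). Lower bounds for estimating signal strength do not directly apply here, because a design could meet the target without revealing the signal strength. Theorem 5 needs an additional argument about posterior means.

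## 3 Problem Setup

We observe $n_1$ unlabeled designs $x_j\in\mathbb R^D$ and an independent labeled dataset of size $n_2$, of one of two types.

- **Real-valued reward.** We see $(x_i,y_i)$ with $y_i=f^*(x_i)+\xi_i$, where the $\xi_i\sim\mathsf N(0,\sigma^2)$ are independent.
- **Human preference.** We see two independent designs $x_i^{(1)},x_i^{(2)}$ and which one is preferred. The first is preferred with probability $\varsigma(f^*(x_i^{(1)})-f^*(x_i^{(2)}))$, where $\varsigma(u)=1/(1+e^{-u})$.

**Assumption 1.** Every observed design has the form $x=Az$ for an unknown $A\in\mathbb R^{D\times d}$ with $A^\top A=I_d$. With $x_\perp=(I-AA^\top)x$, the reward is
$$f^*(x)=\theta^{*\top}x+h^*(\|x_\perp\|),\qquad \theta^*=A\beta^*,\qquad 0<\|\beta^*\|\le1,$$
where $h^*$ is nonincreasing and $h^*(0)=0$.

**Assumption 2.** The latent variables are i.i.d. $\mathsf N(0,\Sigma)$, with $\Sigma$ unknown and $0\prec\lambda_{\min}I\preceq\Sigma\preceq I$.

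These are the assumptions of Li et al., except that they also require $\|\beta^*\|=1$ and, for preferences, $\sum_i\theta_i^*=0$.

**Notation.** Let $\|u\|_M^2=u^\top Mu$ and $\tau=\|\beta^*\|_\Sigma\le1$. For a failure probability $\delta\in(0,1)$, let $L=\log(e/\delta)$. Matrix norms are operator norms unless marked, and $M^\dagger$ is the pseudoinverse. The constants $c,C>0$, and those hidden by $\lesssim$, are universal.

## 4 Reward-Directed Generation with Calibrated Pseudo-Labels

### 4.1 Meta Algorithm

Put $\alpha(t)=e^{-t/2}$ and $h(t)=1-e^{-t}$. As in the parametric theorem of Li et al., the score class is an encoder-decoder with a linear middle layer:
$$
\mathcal S=\Big\{s(x,y,t)=\tfrac1{h(t)}\Big(VB_t\begin{pmatrix}V^\top x\\ y\end{pmatrix}-x\Big)\Big\}.
$$
Here $V\in\mathbb R^{D\times d}$ has orthonormal columns, and $B_t\in\mathbb R^{d\times(d+1)}$ is continuous in $t$.

**Algorithm 1 (RCGDM).** The inputs are a target $a$, a noise level $\nu\ge0$, and $t_0\in(0,1/2]$.

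1. *Reward learning.* Compute an estimate $\hat\theta$.
2. *Pseudo-labeling.* Set $\hat y_j=\hat\theta^\top x_j+\xi_j'$ for $j\le n_1$, with independent $\xi'_j\sim\mathsf N(0,\nu^2)$.
3. *Score matching.* Choose $\hat s\in\mathcal S$ minimizing
$$\int_{t_0}^T\frac1{n_1}\sum_j\mathbb E_{x'\sim\mathsf N(\alpha(t)x_j,h(t)I)}\Big\|\frac{x'-\alpha(t)x_j}{h(t)}+s(x',\hat y_j,t)\Big\|^2\,\mathrm dt.$$
4. *Generation.* Draw $X_0\sim\mathsf N(0,I_D)$ and take a grid $T=T_0>T_1>\cdots$ ending at $t_0$. Obtain $X_{\ell+1}$ by running
$$\mathrm dX=\big[X/2+\hat s(X_\ell,a,T_\ell)\big]\mathrm dt+\mathrm d\overline W$$
from $X_\ell$ for time $\eta_\ell=T_\ell-T_{\ell+1}$. Let $\hat P_a$ be the law of the last iterate.

Define the empirical quantities
$$
\hat\Sigma=\frac1{n_1}\sum_jx_jx_j^\top,\qquad
\hat m=\frac{\sum_j\hat y_jx_j}{\sum_j\hat y_j^2},\qquad
\hat\Gamma=\frac1{n_1}\sum_j(x_j-\hat y_j\hat m)(x_j-\hat y_j\hat m)^\top .
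$$
Throughout, the schedule satisfies
$$
T\ge\log\big[(2+\|\hat\Sigma\|)(1+\|\hat m\|^2/t_0^2)\big],\qquad \eta_\ell\le h(T_\ell)/2. \tag{2}
$$
Any uniform step of at most $t_0/4$ is admissible. The largest admissible steps give $O(T+\log(1/t_0))$ iterations.

### 4.2 Calibrated Reward Learning

Suppose we have a nonzero direction $b\in\operatorname{col}(A)$ and an estimate $\hat Q>0$ of its reward $\theta^{*\top}b$. *Calibrated RCGDM* is Algorithm 1 with $\nu=0$ and
$$
\hat\theta=\hat Q\,\frac{\hat\Sigma^\dagger b}{b^\top\hat\Sigma^\dagger b}.
$$
If the unlabeled designs span $\operatorname{col}(A)$, this choice gives
$$
\hat m=\frac{\hat\Sigma\hat\theta}{\hat\theta^\top\hat\Sigma\hat\theta}=\frac b{\hat Q}, \tag{3}
$$
so the sampling error in $\hat\Sigma$ cancels. If $b=0$ or $\hat Q\le0$, the output is arbitrary; the failure probabilities below include this event.

**Real-valued reward.** Let $X$ be the matrix whose rows are the labeled designs. Let $k=\operatorname{rank}X\le d\wedge n_2$, and let $\Pi$ be the orthogonal projection onto $\operatorname{col}(X)$. Set
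$$
b=\frac{X^\top y}{n_2},\qquad \hat Q=\frac{\|\Pi y\|^2-k\hat\sigma^2}{n_2}. \tag{4}
$$
Here $\hat\sigma=\sigma$ if $\sigma$ is known. Otherwise $\hat\sigma^2=\|y-\Pi y\|^2/(n_2-k)$.

**Human preference.** Let $v_i$ be the preferred design minus the rejected one, divided by $\sqrt2$. Let $b$ be the average of all the $v_i$, and let $b',b''$ be the averages over the two halves of the sample. With $x_i^+=(x_i^{(1)}+x_i^{(2)})/\sqrt2$, put
$$
\Omega=(n_1+n_2-d+1)\Big(\sum_{j\le n_1}x_jx_j^\top+\sum_{i\le n_2}x_i^+x_i^{+\top}\Big)^\dagger .
$$
The function $\rho(t)=\mathbb E[G\tanh(tG/\sqrt2)]$, where $G\sim\mathsf N(0,1)$, is strictly increasing. Define $\hat\tau\in[0,1]$ and $\hat Q$ by
$$
\rho(\hat\tau)^2=\min\big\{(b'^\top\Omega b'')_+,\ \rho(1)^2\big\},\qquad \hat Q=\hat\tau\rho(\hat\tau). \tag{5}
$$

## 5 Statistical Analysis of Reward-Directed Diffusion

### 5.1 Sub-Optimality Decomposition

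The performance measure of Li et al. splits as
$$
\mathtt{SubOpt}(P;a)=a-\mathbb E_P f^*=\underbrace{a-\mathbb E_P[\theta^{*\top}x]}_{\mathtt{Gap}(P;a)}+\underbrace{\mathbb E_P\big|h^*(\|x_\perp\|)\big|}_{\mathtt{Off}(P)}.
$$
The signed gap can be made negative simply by overshooting the target. We therefore bound $|\mathtt{Gap}|$. This is a stronger guarantee, and it is the quantity for which lower bounds are meaningful.

### 5.2 Sample Fidelity

Let $C_t=\alpha(t)^2\hat\Gamma+h(t)I_D$. The next result is deterministic given the data.

**Theorem 1 (Generated distribution).** Suppose Assumption 1 holds, the unlabeled designs span $\operatorname{col}(A)$, and the $\hat y_j$ are not all zero. Then every minimizer in Step 3 satisfies
$$VV^\top=AA^\top,\qquad \hat s(x,y,t)=-C_t^{-1}\big(x-\alpha(t)y\hat m\big).$$
For every $a\in\mathbb R$, the law $\hat P_a$ is Gaussian with covariance between $\frac12C_{t_0}$ and $2C_{t_0}$. Under this law, $x_\perp\sim\mathsf N(0,v(I-AA^\top))$ for some $v\le2t_0$. Moreover,
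$$
\big|\mathtt{Gap}(\hat P_a;a)-\alpha(t_0)\,a\,(1-\theta^{*\top}\hat m)\big|\le2|a|t_0. \tag{6}
$$

The proof is in Appendix A.

**Remark.**

1. Under Assumption 2, the spanning condition holds almost surely when $n_1\ge d$. The subspace angle is then zero, whereas Li et al. bound it by $\tilde O(\lambda_{\min}^{-1}\sqrt{D^2d/n_1})$.
2. For every $a$, we have $\mathtt{Off}(\hat P_a)\le\mathbb E|h^*(\sqrt{2t_0}\|G\|)|$ with $G\sim\mathsf N(0,I_{D-d})$. For a quadratic penalty this is $O(t_0D)$, and the number of sampling steps is only logarithmic in $1/t_0$.
3. Multiplying the output by $VV^\top$ makes $\mathtt{Off}$ zero and leaves $\mathtt{Gap}$ unchanged. With this final step, every bound on $|\mathtt{Gap}|$ below is a bound on $|\mathtt{SubOpt}|$.
4. The minimizer is the conditional score of a centered joint Gaussian law for $(x,\hat y)$. Restricting $\mathcal S$ to that finite-dimensional family changes nothing.

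## 6 Optimization Theory

Each upper bound in this section holds simultaneously for all targets $a$.

### 6.1 Results under Real-Valued Reward

We begin with the uncalibrated algorithm.

**Theorem 2 (RCGDM).** Suppose Assumptions 1 and 2 hold and $n_1\ge\max\{d,CL\}$.

(i) Let $\hat\theta$ be any estimator computed from the labeled data, of either type, and put $\Delta=A^\top\hat\theta-\beta^*$. If $\|\Delta\|_\Sigma\le\tau/2$, then with probability at least $1-\delta$ given the labeled data,
$$
|\mathtt{Gap}(\hat P_a;a)|\lesssim|a|\Big(\frac{|\beta^{*\top}\Sigma\Delta|+\|\Delta\|_\Sigma^2+\nu^2}{\tau^2}+\frac L{n_1}+t_0\Big).
$$

(ii) Let $\hat\theta=(X^\top X+I)^{-1}X^\top y$, and suppose $n_2\ge C[(1+\sigma^2/\tau^2)(d+L)+1/\lambda_{\min}]$. Then with probability at least $1-\delta$,
$$
|\mathtt{Gap}(\hat P_a;a)|\lesssim|a|\Big(\underbrace{\frac\sigma\tau\sqrt{\frac L{n_2}}+\frac{\sigma^2d}{\tau^2n_2}+\frac1{\lambda_{\min}n_2}}_{\text{reward learning}}+\underbrace{\frac L{n_1}+\frac{\nu^2}{\tau^2}+t_0}_{\text{diffusion}}\Big).
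$$

Calibration improves this bound and needs no distributional assumption on the designs.

**Theorem 3 (Calibrated RCGDM).** Suppose Assumption 1 holds. Let the designs be arbitrary fixed points such that the unlabeled ones span $\operatorname{col}(A)$ and $\tau_X^2:=\|X\theta^*\|^2/n_2>0$. Suppose either that $\sigma$ is known or that $n_2\ge2k$. If
$$
\varepsilon_{\rm R}:=\frac\sigma{\tau_X}\sqrt{\frac L{n_2}}+\frac{\sigma^2}{\tau_X^2}\frac{\sqrt{(d\wedge n_2)L}}{n_2}\le c,
$$
then calibrated RCGDM with (4) satisfies, with probability at least $1-\delta$,
$$|\mathtt{Gap}(\hat P_a;a)|\le|a|\,(C\varepsilon_{\rm R}+2t_0).$$

Both proofs are in Appendix B.

**Implications and Discussions.**

1. Neither bound contains $D$ or a shift coefficient. Both are linear in $|a|$, so the quadratic growth that (1) allows for $a>d$ does not occur in this model.
2. The term $\nu^2$ cannot be removed. For ridge regression, (6) and (8) show that $\mathtt{Gap}\to a\nu^2/(\tau^2+\nu^2)$ in probability as $n_1,n_2\to\infty$ and $t_0\to0$. Li et al. take $\nu^2=1/D$ and use $\mathbb E[\hat\theta^\top x\mid\hat y=a]=a$, which is exact only for $\nu=0$. At their choice of $\nu$, the term $a/(1+D\tau^2)$ must be added to (1). Our analysis permits $\nu=0$.
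3. The term $\sigma^2d/n_2$ in Theorem 2 comes from the optimizer's curse. Subtracting $k\hat\sigma^2$ in (4) removes this bias and leaves only its fluctuation.
4. Since $\sqrt{d\wedge n_2}/n_2\le n_2^{-1/2}$, Theorem 3 gives the rate $|a|/\sqrt{n_2}$ in every dimension at a fixed signal-to-noise ratio. Under Assumption 2, $n_2\tau_X^2/\tau^2\sim\chi^2_{n_2}$, so $\tau_X$ is comparable to $\tau$ with high probability.

### 6.2 Results under Human Preference

Theorem 2(i) already improves the diffusion term for the maximum likelihood estimator used by Li et al. Calibration also improves the reward learning term.

**Theorem 4 (Calibrated RCGDM with preferences).** Suppose Assumptions 1 and 2 hold and $n_1\ge C(d+L)$. If
$$
\varepsilon_{\rm P}:=\frac1\tau\sqrt{\frac L{n_2}}+\frac{\sqrt{dL}}{\tau^2n_2}\le c,
$$
then calibrated RCGDM with (5) satisfies, with probability at least $1-\delta$,
$$|\mathtt{Gap}(\hat P_a;a)|\le|a|\,(C\varepsilon_{\rm P}+2t_0).$$

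Like (1), Theorems 2–4 control the average reward. When both sample sizes are large compared with $d$, individual samples also concentrate around that average.

**Proposition 1.** Suppose Assumptions 1 and 2 hold and $n_1\wedge n_2\ge C(d+L)$. With probability at least $1-\delta$, whenever $b\ne0$ and $\hat Q>0$, calibrated RCGDM satisfies
$$\operatorname{Var}_{\hat P_a}(\theta^{*\top}x)\lesssim(1+\sigma^2)\frac{d+L}{n_1\wedge n_2}+t_0.$$
For preferences, take $\sigma=0$ in this bound.

Both proofs are in Appendix B. The generated distribution does not collapse: $\hat\Gamma$ differs from $\hat\Sigma$ by a rank-one matrix, and the generated covariance is at least $C_{t_0}/2$.

### 6.3 Minimax Lower Bounds

Define
$$
\varepsilon^*_{\rm R}=1\wedge\Big(\frac\sigma{\sqrt{n_2}}+\frac{\sigma^2\sqrt{d\wedge n_2}}{n_2}\Big),\qquad
\varepsilon^*_{\rm P}=1\wedge\Big(\frac1{\sqrt{n_2}}+\frac{\sqrt d}{n_2}\Big).
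$$

**Theorem 5.** Fix $a\ne0$, $\Sigma=I_d$ and any $n_1$. Consider any randomized procedure that outputs a distribution $P$; it may know $A$, $\Sigma$ and $\sigma$. Suppose that
$$\mathbb P\big(|\mathtt{Gap}(P;a)|\le\varepsilon|a|\big)\ge0.9\qquad\text{whenever }\tfrac12\le\|\beta^*\|\le1.$$
Then $\varepsilon\ge c\,\varepsilon^*_{\rm R}$ under real-valued rewards, and $\varepsilon\ge c\,\varepsilon_{\rm P}^*$ under preferences.

For $d\ge2$, the same bounds hold, with $0.96$ in place of $0.9$, over the class of instances with $\|\beta^*\|=1$, $0\prec\Sigma\preceq I$ and $\tau\ge1/2$.

The proof is in Appendix C.

**Implications and Discussions.**

1. The bounds match Theorems 3 and 4 for all $d$, $n_2$ and known $\sigma$, provided $n_1\ge Cd$. Take $\delta=0.05$ and $t_0\le\varepsilon^*$, and note that $\tau_X\ge c\tau$ with probability at least $0.95$. If $\varepsilon^*$ exceeds a small constant, the point mass at zero already attains the rate.
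2. For known $\sigma=1$, a small relative error $\varepsilon$ requires $\Theta(\varepsilon^{-2})$ real-valued labels, but $\Theta(\varepsilon^{-2}+\sqrt d/\varepsilon)$ comparisons. The upper bounds of Li et al. suggest that the two label types are equally informative. This holds for $n_2\gtrsim d$ and fails for $n_2\ll d$.
3. The last sentence of Theorem 5 covers the normalization of Li et al. It uses instances with small $\lambda_{\min}$, on which Theorems 3 and 4 do not depend.

## Appendix A. Omitted Proofs in Section 5

### A.1 Proof of Theorem 1: Score Matching

Fix $t$ and write $s=(\psi(x',y)-x')/h$. The integrand in Step 3 is $h^{-2}$ times the mean squared error of $\psi(x',\hat y)$ as a predictor of $\alpha x$. We first minimize it over all linear maps $\psi:\mathbb R^{D+1}\to\mathbb R^D$.

Under the empirical distribution, the residual $x-\hat y\hat m$ is orthogonal to $\hat y$ and has second moment $\hat\Gamma$. Consider
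$$x'-\alpha\hat y\hat m=\alpha(x-\hat y\hat m)+\sqrt h\,G,\qquad G\sim\mathsf N(0,I_D).$$
This vector is also orthogonal to $\hat y$. Its second moment is $C_t\succ0$, and its cross moment with $x$ is $\alpha\hat\Gamma$. The unique minimizer is therefore
$$
\psi(x',y)=\alpha y\hat m+\alpha^2\hat\Gamma C_t^{-1}(x'-\alpha y\hat m).
$$

The matrix $\hat\Gamma C_t^{-1}$ is symmetric with range in $\operatorname{col}(A)$, and $\hat m\in\operatorname{col}(A)$. So $\mathcal S$ realizes this map for all $t$ at once, with $V=A$. Every minimizer over $\mathcal S$ must agree with it for almost every $t$, and hence for every $t$ by continuity.

The range of $\psi$ is $\operatorname{span}(\hat m)+\operatorname{col}(\hat\Gamma)$, which contains every $x_j$. Thus $\operatorname{col}(V)\supseteq\operatorname{col}(A)$, and the two spaces are equal because their dimensions agree. The formula for $\hat s$ follows from $\alpha^2\hat\Gamma C_t^{-1}-I=-hC_t^{-1}$.

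### A.2 Proof of Theorem 1: Generation

Let $Y_\ell=X_\ell-\alpha(T_\ell)a\hat m$. For a step of length $\eta$, put $p=2(1-e^{-\eta/2})$ and $q=1-e^{-\eta}=p(1-p/4)$. Solving the equation in Step 4 gives
$$
Y_{\ell+1}=e^{\eta/2}\big[(I-pC_{T_\ell}^{-1})Y_\ell+\sqrt q\,G_\ell\big],
$$
where the $G_\ell$ are independent standard Gaussian vectors. In an eigenbasis of $\hat\Gamma$, the coordinates of $Y_\ell$ are therefore independent Gaussians.

Fix one coordinate. Let $v,v'$ be its variances before and after the step, and let $\lambda,\lambda'$ be the corresponding eigenvalues of $C_{T_\ell},C_{T_{\ell+1}}$. Then
$$\lambda'=e^\eta(\lambda-q),\qquad v'=e^\eta\big[(1-p/\lambda)^2v+q\big].$$

*Variance.* By (2), $p\le\eta\le(\lambda\wedge1)/2$. Hence $7p/8\le q\le p$ and
$$\lambda-2p\le(1-p/\lambda)^2\lambda\le\lambda-3p/2.$$
If $\lambda/2\le v\le2\lambda$, it follows that
$$
\tfrac12(\lambda-q)\le\tfrac\lambda2-p+q\le e^{-\eta}v'\le2\lambda-3p+q\le2(\lambda-q),
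$$
that is, $\lambda'/2\le v'\le2\lambda'$. Initially $v=1$, and $\lambda\in[1/2,2]$ by (2) and $\hat\Gamma\preceq\hat\Sigma$. Induction proves the covariance bounds. On $\operatorname{col}(A)^\perp$, all coordinates have mean zero and a common final variance of at most $2h(t_0)\le2t_0$.

*Mean.* A step multiplies the mean of the coordinate by $e^{\eta/2}(1-p/\lambda)\in[0,e^{\eta/2}]$. If $\lambda\le2$, this factor is at most $e^{\eta/2}(1-p/2)=1$. The case $\lambda>2$ requires $T_\ell<\log\|\hat\Sigma\|$, so such steps have total length at most $\log(2+\|\hat\Sigma\|)$. The last iterate thus satisfies
$$\|\mathbb EY\|\le(2+\|\hat\Sigma\|)^{1/2}e^{-T/2}|a|\,\|\hat m\|\le|a|t_0.$$
Finally,
$$\mathtt{Gap}=\alpha(t_0)a(1-\theta^{*\top}\hat m)+(1-\alpha(t_0))a-\theta^{*\top}\mathbb EY.$$
Since $1-\alpha(t_0)\le t_0/2$ and $\|\theta^*\|\le1$, this proves (6). ∎

## Appendix B. Omitted Proofs in Sections 6.1 and 6.2

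From now on $n=n_2$, and $\phi$ is the standard Gaussian density. Union bounds over a fixed number of events are absorbed into the constants. By (6), Theorems 2–4 reduce to bounding $|1-\theta^{*\top}\hat m|$.

### B.1 Supporting Facts

**(F1)** With probability at least $1-\delta$, $|\chi^2_k-k|\lesssim\sqrt{kL}+L$ (Laurent and Massart, 2000).

**(F2)** For $m\ge k$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt m$, with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

**(F3)** If $S$ is a standard $d\times d$ Wishart matrix with $N\ge d$ degrees of freedom and $u$ is a fixed unit vector, then $1/(u^\top S^{-1}u)\sim\chi^2_{N-d+1}$ (Muirhead, 1982, §3.2).

**(F4)** Call $Y\in\mathbb R^d$ *$s^2$-sub-Gaussian* if $\mathbb Ee^{u^\top Y}\le e^{s^2\|u\|^2/2}$ for all $u$. For such $Y$ and a fixed $u$, with probability at least $1-\delta$, we have $|u^\top Y|\lesssim s\|u\|\sqrt L$ and $\|Y\|\lesssim s\sqrt{d+L}$ (Hsu et al., 2012).

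**(F5)** Call $P\propto e^{-\Phi}$ *$\kappa$-strongly log-concave* if $\nabla^2\Phi\succeq\kappa I$. A centered sample from such a law is $\kappa^{-1}$-sub-Gaussian. The Poincaré inequality, and the Talagrand and log-Sobolev inequalities combined, give respectively
$$\operatorname{Var}_PF\le\kappa^{-1}\mathbb E_P\|\nabla F\|^2,\qquad \mathcal W_2^2(Q,P)\le\kappa^{-2}\,\mathbb E_Q\Big\|\nabla\log\frac{\mathrm dQ}{\mathrm dP}\Big\|^2,$$
where $\mathcal W_2$ is the Wasserstein distance (Bakry et al., 2014).

### B.2 Proof of Theorem 2

(i) Condition on the labeled data. The pairs $(\theta^{*\top}x_j,\hat y_j)$ are i.i.d. centered Gaussian vectors, and
$$s^2:=\mathbb E\hat y_j^2=\|\beta^*+\Delta\|_\Sigma^2+\nu^2\ge\tau^2/4.$$
Gaussian regression gives
$$
\theta^{*\top}x_j=\kappa\hat y_j+\omega G_j,\qquad\kappa=\beta^{*\top}\Sigma(\beta^*+\Delta)/s^2, \tag{7}
$$
where the $G_j$ are i.i.d. standard Gaussian and independent of $\hat y$. The residual variance satisfies $\omega^2\le\mathbb E(\theta^{*\top}x_j-\hat y_j)^2=\|\Delta\|_\Sigma^2+\nu^2$.

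Substituting (7) into the definition of $\hat m$ gives
$$
1-\theta^{*\top}\hat m=\frac{\beta^{*\top}\Sigma\Delta+\|\Delta\|_\Sigma^2+\nu^2}{s^2}-\frac{\omega G}{\|\hat y\|},\qquad G\sim\mathsf N(0,1). \tag{8}
$$
With probability at least $1-\delta$, we have $|G|\lesssim\sqrt L$ and $\|\hat y\|^2\ge n_1s^2/2$. The last term of (8) is then at most $C(\omega/\tau)\sqrt{L/n_1}\lesssim\omega^2/\tau^2+L/n_1$ in absolute value. This proves (i).

(ii) Let $Z=XA$ and $H=Z^\top Z+I$. Then $\Delta=\Delta_1+\Delta_2$, where $\Delta_1=H^{-1}Z^\top\xi$ and $\Delta_2=-H^{-1}\beta^*$. By (F2) we may assume $\Sigma^{1/2}H^{-1}\Sigma^{1/2}\preceq(2/n)I$.

Given $Z$, the vector $\Sigma^{1/2}\Delta_1$ is centered Gaussian with covariance at most $(2\sigma^2/n)I$. By (F4),
$$|\beta^{*\top}\Sigma\Delta_1|\lesssim\tau\sigma\sqrt{L/n},\qquad\|\Delta_1\|_\Sigma^2\lesssim\sigma^2(d+L)/n.$$
Also $\|\Delta_2\|_\Sigma\le(2/n)\|\Sigma^{-1/2}\beta^*\|\le2\tau/(n\lambda_{\min})$, and $|\beta^{*\top}\Sigma\Delta_2|\le\tau\|\Delta_2\|_\Sigma$.

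The condition on $n$ ensures $\|\Delta\|_\Sigma\le\tau/2$ and $\sigma^2L/(\tau^2n)\le1$. Substituting these bounds into (i) proves (ii). ∎

### B.3 Proof of Theorem 3

Let $w=X\theta^*$, so that $\Pi w=w$ and $\|w\|^2=n\tau_X^2$. Then
$$
n\,\theta^{*\top}b=n\tau_X^2+w^\top\xi,\qquad n\hat Q=n\tau_X^2+2w^\top\xi+\|\Pi\xi\|^2-k\hat\sigma^2 .
$$
By (F4) and (F1), with probability at least $1-\delta$,
$$|w^\top\xi|\lesssim\sigma\tau_X\sqrt{nL},\qquad\big|\|\Pi\xi\|^2-k\sigma^2\big|+k|\hat\sigma^2-\sigma^2|\lesssim\sigma^2(\sqrt{kL}+L).$$
When $\sigma$ is estimated, the second bound uses $(n-k)\hat\sigma^2/\sigma^2\sim\chi^2_{n-k}$ and $n-k\ge k$.

Since $\sigma^2L/(n\tau_X^2)\le\varepsilon_{\rm R}^2$, both $\theta^{*\top}b$ and $\hat Q$ equal $\tau_X^2(1+O(\varepsilon_{\rm R}))$. For small $c$ both are positive. Then (3) gives $\theta^{*\top}\hat m=1+O(\varepsilon_{\rm R})$. ∎

### B.4 Proof of Theorem 4

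Apply the map $x\mapsto\Sigma^{-1/2}A^\top x$ to all designs, keeping the same notation. This preserves $U:=b'^\top\Omega b''$. It turns the reward into $x\mapsto\tau u^\top x$, where $u=\Sigma^{1/2}\beta^*/\tau$ is a unit vector.

In these coordinates the $v_i$ are i.i.d. with density
$$2\phi(v)\,\varsigma(\sqrt2\,\tau u^\top v). \tag{9}$$
This density is 1-strongly log-concave. Its mean is $\rho u$ with $\rho=\rho(\tau)$, because $2\varsigma(x)=1+\tanh(x/2)$. By (F5), the errors $b-\rho u$, $e'=b'-\rho u$ and $e''=b''-\rho u$ are $(3/n)$-sub-Gaussian.

The sums $x_i^+$ are standard Gaussian and independent of the differences and the labels. Hence $\Omega$, $e'$ and $e''$ are independent. By (F1)–(F3), we may assume $\|\Omega\|\le2$ and $|u^\top\Omega u-1|\lesssim\sqrt{L/(n_1+n)}$.

On $[0,1]$, the derivative $\rho'(t)=2^{-1/2}\mathbb E[G^2\operatorname{sech}^2(tG/\sqrt2)]$ lies in $[c,1]$. So $ct\le\rho(t)\le t$ there. Now expand
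$$
U-\rho^2=\rho^2(u^\top\Omega u-1)+\rho\,u^\top\Omega(e'+e'')+e'^\top\Omega e''.
$$
Apply (F4) conditionally on $\Omega$, and for the last term also on $e'$. This gives
$$
|U-\rho^2|\lesssim\tau\sqrt{L/n}+\sqrt{(d+L)L}/n\lesssim\tau^2\varepsilon_{\rm P}.
$$

The map $\rho(t)^2\mapsto t\rho(t)$ has derivative $(\rho+t\rho')/(2\rho\rho')\le C$ for $t\in(0,1]$. The clipping in (5) can only move $U$ closer to $\rho^2$. Therefore $|\hat Q-\tau\rho|\lesssim\tau^2\varepsilon_{\rm P}$.

By (F4), the true reward of $b$ satisfies $|\tau u^\top b-\tau\rho|\lesssim\tau\sqrt{L/n}\le\tau^2\varepsilon_{\rm P}$. Since $\tau\rho\ge c\tau^2$, this reward and $\hat Q$ are both positive, and their ratio is $1+O(\varepsilon_{\rm P})$. The theorem follows from (3). ∎

### B.5 Proof of Proposition 1

By Theorem 1, the variance is at most $2\theta^{*\top}\hat\Gamma\theta^*+2t_0$. Since $\hat y_j$ is a nonzero multiple of $b^\top\hat\Sigma^\dagger x_j$,
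$$\theta^{*\top}\hat\Gamma\theta^*=\min_\kappa\frac1{n_1}\sum_j(\theta^{*\top}x_j-\kappa\hat y_j)^2=\min_\kappa\|\hat\Sigma\theta^*-\kappa b\|^2_{\hat\Sigma^\dagger}.$$
In the coordinates of B.4, (F2) gives $\|\hat\Sigma-I\|\le C\sqrt{(d+L)/n_1}\le1/2$. For any $\kappa$, the minimum is thus at most $C(d+L)/n_1+4\|\tau u-\kappa b\|^2$.

For real-valued rewards, $b=n^{-1}Z^\top(\tau Zu+\xi)$ with $Z$ standard Gaussian, and we take $\kappa=1$. For preferences we take $\kappa=\tau/\rho(\tau)\le C$. In both cases, (F2) and (F4) give $\|\tau u-\kappa b\|^2\lesssim(1+\sigma^2)(d+L)/n$. ∎

## Appendix C. Omitted Proofs in Section 6.3

Let $\mu=A^\top\mathbb E_P[x]/a$. The procedure *succeeds* at $\beta$ if $|\mu^\top\beta-1|\le\varepsilon$. The law of the unlabeled designs does not depend on $\beta$, so we treat them as internal randomness. We prove a lower bound for each of the two terms in $\varepsilon^*$ separately.

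### C.1 The Term of Order $n^{-1/2}$

Take $\|\beta_0\|=1/2$ and $\beta_1=(1+\gamma)\beta_0$. The Kullback–Leibler divergence between the two data laws is $n\gamma^2/(8\sigma^2)$ for real-valued rewards. For preferences it is at most $n\gamma^2/16$, because Bernoulli laws with logits $x,x'$ have divergence at most $(x-x')^2/8$.

Choose $\gamma=1\wedge(\sigma/\sqrt n)$ in the first case and $\gamma=1/\sqrt n$ in the second. By Pinsker's inequality, the total variation distance is at most $1/4$. Some output $\mu$ therefore succeeds at both parameters, and
$$\gamma\le(1+\gamma)|\mu^\top\beta_0-1|+|\mu^\top\beta_1-1|\le3\varepsilon.$$

### C.2 A Two-Prior Lemma

**Lemma 1.** Fix $C_0\ge1$ and $\gamma\in(0,C_0]$. Consider two priors, each giving mass at least $0.99$ to $\{1/2\le\|\beta\|\le1\}$. Suppose their data laws $P_0,P_1$ are within total variation distance $0.1$. Suppose also that, with $P_0$-probability at least $0.8$, the following both hold.

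- (a) Each posterior has a density $e^{-\Phi}$ with $dI\preceq\nabla^2\Phi\preceq C_0dI$.
- (b) The posterior means satisfy $\|M_1-(1+\gamma)M_0\|\le C_0/\sqrt d$.

Then a procedure as in Theorem 5 has $\varepsilon\ge c'\gamma$, where $c'>0$ depends only on $C_0$.

*Proof.* Include the internal randomness in the data. Under each prior, the failure probability is at most $0.11$. By Markov's inequality, the $j$th posterior failure probability exceeds $1/2$ with $P_j$-probability at most $0.22$. Since $0.22+(0.22+0.1)+0.2<1$, there is a data realization at which (a) and (b) hold and $\mu$ succeeds with probability at least $1/2$ under both posteriors. Fix this realization.

Consider the conditional density of a posterior on a line parallel to $\mu$. By (a), its value at distance $s$ from its mode is at least $e^{-C_0ds^2/2}$ times its maximum. The maximum is therefore at most $\sqrt{C_0d}$. The success region meets the line in an interval of length $2\varepsilon/\|\mu\|$, so
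$$\|\mu\|\le4\varepsilon\sqrt{C_0d}.$$
This bound also holds if $\mu=0$.

By (F5), $\mu^\top\beta$ has posterior variance at most $\|\mu\|^2/d\le16C_0\varepsilon^2$. Chebyshev's inequality and the success probability then give $|\mu^\top M_j-1|\le(1+8\sqrt{C_0})\varepsilon$ for $j=0,1$. Finally,
$$\gamma\le|\mu^\top M_1-1|+(1+\gamma)|\mu^\top M_0-1|+\|\mu\|\,\|M_1-(1+\gamma)M_0\|.$$
Each term on the right is at most $\varepsilon$ times a function of $C_0$. ∎

### C.3 The Second Term under Real-Valued Reward

Let $k=d\wedge n$. If $\sigma^2k<n$, or if $d$ is below a universal constant, then $1\wedge(\sigma^2\sqrt k/n)\lesssim1\wedge(\sigma/\sqrt n)$ and C.1 suffices. We may therefore assume that $\sigma^2k\ge n$ and that $d$ is large.

Take the priors $\mathsf N(0,r_jI/d)$, where
$$r_0=\tfrac12,\qquad r_1=\tfrac{1+\gamma}2,\qquad\gamma=\tfrac15\big(1\wedge(\sigma^2\sqrt k/n)\big).$$
Both satisfy the mass condition of Lemma 1.

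Let $Z$ be the latent design matrix and $K=ZZ^\top/d$. Given $Z$, we have $y\sim\mathsf N(0,r_jK+\sigma^2I)$. Also $\mathbb E\operatorname{Tr}K^2=n(n+d+1)/d\le3n^2/k$. Using $x-\log(1+x)\le x^2/2$ for $x\ge0$,
$$\mathrm{KL}(P_1\|P_0)\le\frac{\gamma^2\,\mathbb E\operatorname{Tr}K^2}{16\sigma^4}\le\frac3{400}.$$
The total variation distance is therefore below $0.1$.

Put $J=Z^\top Z/\sigma^2$. The posteriors are Gaussian, with precisions $H_j=J+(d/r_j)I$ and means $M_j=H_j^{-1}Z^\top y/\sigma^2$. Since $H_1M_1=H_0M_0$,
$$H_1\big(M_1-(1+\gamma)M_0\big)=\big(H_0-(1+\gamma)H_1\big)M_0=-\gamma JM_0.$$

Under $P_0$, we have $\mathbb E\|Z^\top y\|^2=\sigma^2nd+r_0d\,\mathbb E\operatorname{Tr}K^2\le4\sigma^2nd$. By Markov's inequality and (F2), with probability at least $0.8$,
$$\|M_0\|\lesssim\frac1\sigma\sqrt{\frac nd},\qquad\|J\|\lesssim\frac{n\vee d}{\sigma^2}=\frac{nd}{k\sigma^2}\le d.$$
On this event (a) holds. Condition (b) holds as well, because
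$$\|M_1-(1+\gamma)M_0\|\le\frac{\gamma\|J\|\|M_0\|}d\lesssim\sqrt{\frac n{k\sigma^2}}\cdot\frac1{\sqrt d}\le\frac1{\sqrt d}.$$
Lemma 1 gives $\varepsilon\gtrsim1\wedge(\sigma^2\sqrt k/n)$.

### C.4 The Second Term under Human Preference

We may assume $n\le c_1d$ for a small universal $c_1$, since otherwise $\sqrt d/n\lesssim n^{-1/2}$. In particular, $d$ is large.

Given the $v_i$, the law of the sums $x_i^+$ and of the positions of the preferred designs does not depend on $\beta$. So the data reduce to the matrix $W\in\mathbb R^{n\times d}$ whose rows are the $v_i$ in latent coordinates. As in (9), these rows are i.i.d. with density $2\phi(v)\varsigma(\sqrt2\beta^\top v)$.

Put $K=WW^\top/d$. The matrix $W$ is obtained from a standard Gaussian matrix by changing the signs of some rows. Hence (F2) applies to its singular values for every $\beta$.

For $r\in[1,1.1]$, use the prior $\beta=r\zeta/\sqrt{2d}$ with $\zeta\sim\mathsf N(0,I_d)$. It satisfies the mass condition of Lemma 1. In this subsection, $t$ denotes the vector $W\zeta/\sqrt d\in\mathbb R^n$, and scalar functions act on it coordinatewise.

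The posterior of $\zeta$ is proportional to $\phi(\zeta)\prod_i\varsigma(rt_i)$ and is 1-strongly log-concave. Write $\langle\cdot\rangle$ for posterior expectation, and set
$$f(s)=s\,\varsigma(-rs),\qquad F=\sum_if(t_i)=\partial_r\sum_i\log\varsigma(rt_i).$$
Note that $|f'|\le2$. Gaussian tails justify all differentiations under the integral and integrations by parts below.

**Step 1: The data laws are close.** The derivative in $r$ of the log marginal density of $W$ is $S_r(W)=\langle F\rangle$, which has mean zero. We show that
$$\mathbb ES_r^2\lesssim n^2/d. \tag{10}$$

Let $\Lambda=1+\|K\|$. Integration by parts gives $\langle\zeta\rangle=rW^\top\langle\varsigma(-rt)\rangle/\sqrt d$, so $\|\langle\zeta\rangle\|^2\le2n\Lambda$. The posterior covariance is at most $I$. Hence $\langle\|B\zeta\|^2\rangle\le3n\Lambda$ for every $B\in\mathbb R^{n\times d}$ with $\|B\|_{\rm F}=1$.

The derivative of $S_r$ at $W$ in the direction $B$ is
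$$
d^{-1/2}\Big[\big\langle f'(t)^\top B\zeta\big\rangle+r\operatorname{Cov}\big(F,\ \varsigma(-rt)^\top B\zeta\big)\Big],
$$
where the covariance is taken under the posterior. The first term in brackets is $O(n\Lambda^{1/2})$. For the second, we have $\|\nabla_\zeta F\|^2\le4n\Lambda$, and
$$\nabla_\zeta\big(\varsigma(-rt)^\top B\zeta\big)=B^\top\varsigma(-rt)-rd^{-1/2}W^\top\operatorname{diag}(\varsigma'(rt))B\zeta$$
has posterior mean square $O(n\Lambda^2)$. The Cauchy–Schwarz and Poincaré inequalities bound the covariance by $O(n\Lambda^{3/2})$. Therefore
$$\|\nabla_WS_r\|_{\rm F}^2\lesssim n^2\Lambda^3/d.$$

Given $\zeta$, the law of $W$ is 1-strongly log-concave, and $\mathbb E[\Lambda^3\mid\zeta]\le C$ by (F2). A second use of the Poincaré inequality gives $\operatorname{Var}(S_r\mid\zeta)\lesssim n^2/d$, uniformly in $\zeta$.

It remains to bound the variance of $\mathbb E[S_r\mid\zeta]$. The function $S_r$ is invariant under a common rotation of the rows of $W$. So $\mathbb E[S_r\mid\zeta]=\psi(r\|\zeta\|/\sqrt d)$, where $\psi(\varrho)$ is the mean of $S_r$ when the rows have density $2\phi(v)\varsigma(\varrho v_1)$. Under that law,
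$$|\psi'(\varrho)|=\Big|\operatorname{Cov}\Big(S_r,\sum_iW_{i1}\varsigma(-\varrho W_{i1})\Big)\Big|\lesssim\frac n{\sqrt d}\cdot\sqrt n,$$
because the summands are independent and $\mathbb EW_{i1}^2=1$. The Gaussian Poincaré inequality now gives $\operatorname{Var}(\mathbb E[S_r\mid\zeta])\lesssim n^3/d^2\le n^2/d$. This proves (10).

Take $r_0=1$ and $r_1=1+c_2(1\wedge(\sqrt d/n))$. For a small enough $c_2\le0.1$, the total variation distance between the two data laws is at most $\frac12\int_{r_0}^{r_1}\mathbb E|S_r|\,\mathrm dr\le0.1$.

**Step 2: The posterior is close to a product measure.** Put $R=K^{-1}-I$. By (F2), with probability at least $0.8$,
$$\|R\|\le C\sqrt{n/d}\le1/2.$$
We work on this event from now on, so $\|K\|\le2$. The Hessian of the negative log posterior of $\zeta$ lies between $I$ and $(1+r^2\|K\|/4)I\preceq2I$. In terms of $\beta$ it lies between $dI$ and $4dI$, which verifies (a).

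The posterior of $t$ is proportional to $e^{-\Phi}$, where
$$\Phi(t)=\sum_iU(t_i)+\tfrac12t^\top Rt,\qquad U(s)=s^2/2-\log\varsigma(rs).$$
It is $\frac12$-strongly log-concave. For $R=0$ it equals $\pi^{\otimes n}$, where $\pi(s)=2\phi(s)\varsigma(rs)$. The law $\pi$ has second moment $1$ and mean $\bar m(r)=\rho(r/\sqrt2)$. On $[1,1.1]$, both $\bar m$ and $\bar m'$ lie between positive constants.

By (F5), the posterior of $t$ is within $\mathcal W_2$-distance $2\sqrt n\|R\|$ of $\pi^{\otimes n}$. Writing $m_r=\langle t\rangle$, we obtain
$$
\|m_r-\bar m(r)\mathbf 1\|\le2\sqrt n\|R\|,\qquad\langle\|t\|^2\rangle\le4n. \tag{11}
$$

**Step 3: The derivative of $m_r$ obeys the same bound.** We solve the Stein equation for $\pi$ with right-hand side $f$. Define
$$g(s)=\frac{N(s)}{\phi(s)\varsigma(rs)},\qquad N(s)=\int_s^\infty x\,\phi(x)\varsigma'(rx)\,\mathrm dx.$$
Since $\varsigma'(x)=\varsigma(x)\varsigma(-x)$, we have $(g\pi)'=-f\pi$. Equivalently, $f=U'g-g'$.

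The integrand defining $N$ is odd, so $N(s)=N(|s|)\ge0$. Integration by parts gives
$$N(s)=\phi(s)\varsigma'(rs)+r\int_{|s|}^\infty\phi(x)\varsigma''(rx)\,\mathrm dx.$$
On $[0,\infty)$ we have $-\varsigma'\le\varsigma''\le0$. Combined with $|s|\int_{|s|}^\infty\phi\le\phi(s)$, this yields $0\le g\le1$ and $|s|\,|g(s)-\varsigma(-rs)|\le r$. Consequently,
$$|g'(s)|=\big|s\big(g(s)-\varsigma(-rs)\big)-r\varsigma(-rs)g(s)\big|\le2r\le3.$$

Regard $g(t)$ as a vector field on $\mathbb R^n$. The Stein equation gives
$$F=\big(g^\top\nabla\Phi-\operatorname{div}g\big)-g^\top Rt.$$
By integration by parts, the term in parentheses has posterior mean zero, and its covariance with $t_i$ is $\langle g(t_i)\rangle$. Hence
$$\partial_rm_r=\operatorname{Cov}(t,F)=\langle g(t)\rangle-\operatorname{Cov}(t,\,g^\top Rt).$$
The same identity with $R=0$ shows that $\bar m'(r)=\int g\,\mathrm d\pi$.

Since $g$ is 3-Lipschitz, the Wasserstein bound in Step 2 gives $\|\langle g(t)\rangle-\bar m'(r)\mathbf 1\|\le6\sqrt n\|R\|$. Also $\|\nabla(g^\top Rt)\|\le\|R\|(\sqrt n+3\|t\|)$. Applying the Poincaré inequality to $g^\top Rt$ and to unit linear functions of $t$, and using (11), we get $\|\operatorname{Cov}(t,g^\top Rt)\|\lesssim\sqrt n\|R\|$. Thus
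$$
\|\partial_rm_r-\bar m'(r)\mathbf 1\|\lesssim\sqrt n\|R\|. \tag{12}
$$

**Step 4: The posterior means are nearly proportional.** By (11) and (12),
$$
\Big\|\partial_r\frac{m_r}{\bar m}\Big\|=\frac{\|\bar m\,(\partial_rm_r-\bar m'\mathbf 1)-\bar m'\,(m_r-\bar m\mathbf 1)\|}{\bar m^2}\lesssim\sqrt n\|R\|\lesssim\frac n{\sqrt d}.
$$
Integrating over $[r_0,r_1]$ gives $\|m_{r_1}/\bar m(r_1)-m_{r_0}/\bar m(r_0)\|\le C$.

The likelihood depends on $\zeta$ only through $t$. The posterior means of $\beta$ are therefore
$$M_j=\frac{r_j}{\sqrt{2d}}\cdot\frac{W^\top K^{-1}}{\sqrt d}\,m_{r_j},\qquad\text{where}\quad\Big\|\frac{W^\top K^{-1}}{\sqrt d}\Big\|^2=\|K^{-1}\|\le\frac32.$$
Define $\gamma$ by $1+\gamma=r_1\bar m(r_1)/\bar m(r_0)$. Then $r_1-1\le\gamma\le C$ and $\|M_1-(1+\gamma)M_0\|\le C/\sqrt d$, which verifies (b). Lemma 1 gives $\varepsilon\gtrsim1\wedge(\sqrt d/n)$.

### C.5 Unit-Norm Rewards

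Suppose a procedure succeeds with probability at least $0.96$ on the second class in Theorem 5. Take an instance $\beta'$ of the first class in dimension $d-1$, and put $\kappa=(1-\|\beta'\|^2)^{1/2}$. Append an independent $\mathsf N(0,\lambda)$ coordinate to every latent design, keep the labels, and run the procedure. Write its output as $\mu=(\mu',\mu_d)$.

For $\lambda\in(0,1]$, both instances $(\beta',\pm\kappa)$ with $\Sigma=\operatorname{diag}(I_{d-1},\lambda)$ belong to the second class. The divergence between the law of the padded data and either of their data laws is at most $n\lambda/(2\sigma^2)$ for real-valued rewards, and at most $n\lambda/4$ for preferences. Choose $\lambda$, independently of $\beta'$, so that both total variation distances are at most $0.01$.

With probability at least $0.9$, the inequality $|\mu'^\top\beta'\pm\kappa\mu_d-1|\le\varepsilon$ then holds for both signs. Averaging gives $|\mu'^\top\beta'-1|\le\varepsilon$. The bounds already proved apply in dimension $d-1\ge d/2$, which completes the proof of Theorem 5. ∎
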